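# Optimal Agnostic Learning at Generic Class Priors: Four Rates and the Staircase Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agnostic PAC learning of a class of VC dimension $d$ takes $\Theta(d/\epsilon^2)$ examples. Fewer suffice under Tsybakov noise, where Hanneke, Wang and Xu [HWX26] recently found the exact sample complexity. That model restricts the noise and requires the class to contain the Bayes classifier. We drop both assumptions. The two class-conditional distributions are arbitrary, and the learner must succeed for every class prior outside a set of measure $\beta$.

We determine the resulting sample complexity for every class with at least three concepts. It is $\Theta(1/\epsilon)$ for finite classes, $\Theta(\log(1/\epsilon)/\epsilon)$ for infinite classes of finite Littlestone dimension, $\Theta(\epsilon^{-3/2})$ for all other VC classes, and infinite otherwise. In the third case, a new parameter $s$, the *staircase dimension*, replaces the VC dimension. For small $\epsilon$ and confidence $1-\delta$, the sample complexity equals $(s+\log(1/\delta))/(\beta^{1/2}\epsilon^{3/2})$ up to universal constants. The same parameter gives the minimax rate $(s/n)^{2/3}$ for distribution-free regression over the associated VC-major class.

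## 1 Introduction

In binary classification, a learner receives $n$ i.i.d. labeled examples. With probability $1-\delta$, it must return a classifier whose error is within $\epsilon$ of the best concept in a class $\mathcal H$.

**Agnostic learning.** Without assumptions, the sample complexity is $\Theta((d+\log(1/\delta))/\epsilon^2)$ for $d=\mathrm{VC}(\mathcal H)$, and empirical risk minimization (ERM) attains it [Tal94]. Its dependence on the best error in the class is now also known [HLZ24, MQZ26]. Distribution-dependent constants do not improve the exponent: a VC class with an infinite Littlestone tree has optimal universal rate only $o(n^{-1/2})$ [HM26].

**Fast rates under noise conditions.** The Tsybakov condition [MT99, Tsy04] asks that the Bayes classifier belong to $\mathcal H$, and that the points whose noise rate is within $\gamma$ of $1/2$ have mass $O(\gamma^{\alpha/(1-\alpha)})$. Massart and Nédélec [MN06] determined its sample complexity up to a logarithm. Hanneke, Wang and Xu [HWX26] removed that logarithm by isolating regions of different noise levels, obtaining $\Theta((d+\log(1/\delta))/\epsilon^{2-\alpha})$.

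The assumption on the Bayes classifier is essential here. Without it, even deterministic labels can require $\Omega(1/\epsilon^2)$ examples [BU14]. Bousquet and Zhivotovskiy [BZ21] obtain assumption-free fast rates, but for a learner that may abstain at a discount.

We ask how fast one can learn if a single number, the frequency of positive labels, is not tuned against the learner. This is a smoothed analysis in the sense of [ST04], with a one-dimensional perturbation.

### 1.1 Our contributions

Let $P_0,P_1$ be distributions on $\mathcal X$ and let $t\in[0,1]$. Under $\mathcal D_t$, the label $Y$ equals $1$ with probability $t$, and $X\sim P_Y$. Every distribution on $\mathcal X\times\{0,1\}$ has this form. Write $\mathcal E_t$ for the excess error relative to $\mathcal H$ under $\mathcal D_t$.

**Definition 1 (Generic sample complexity).** $\mathcal M_{\mathcal H}(\epsilon,\delta,\beta)$ is the least $n$ for which some learner has the following property. For all $P_0,P_1$, the set of *exceptional priors*
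$$\{t:\ \mathbb P_{S\sim\mathcal D_t^n}(\mathcal E_t(\text{output})>\epsilon)>\delta\}$$
has Lebesgue measure at most $\beta$.

**Definition 2 (Staircase dimension).** A *staircase* of length $K$ and width $q$ consists of $K$ ordered rows of $q$ points with the following property. For every row and each of its $2^q$ labelings, some $h\in\mathcal H$ realizes that labeling, equals $1$ on all earlier rows, and equals $0$ on all later rows. The *staircase dimension* $\mathrm{St}(\mathcal H)$ is the supremum of the widths for which staircases of every length exist, or $0$ if there is no such width.

Clearly $\mathrm{St}\le\mathrm{VC}$. Staircases of width one are thresholds. By the Shelah–Hodges theorem (see [ALMM19]), $\mathrm{St}(\mathcal H)=0$ exactly when the Littlestone dimension is finite.

A product of $d$ threshold classes has $\mathrm{St}=\mathrm{VC}=d$, and halfspaces in $\mathbb R^d$ realize this product on $d$ parallel lines. In contrast, the product of thresholds with the class of subsets of $\mathbb N$ of size at most $d$ has $\mathrm{St}=1$ and $\mathrm{VC}=d+1$.

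**Informal Theorem.** *For small $\epsilon$, the generic sample complexity is as follows.*

| Class | $\mathcal M_{\mathcal H}(\epsilon,\delta,\beta)$ |
|---|---|
| finite | $\Theta(1/\epsilon)$ |
| infinite, finite Littlestone dimension | $\Theta(\log(1/\epsilon)/\epsilon)$ |
| finite VC, infinite Littlestone dimension | $(\mathrm{St}(\mathcal H)+\log(1/\delta))/(\beta^{1/2}\epsilon^{3/2})$, up to universal constants |
| infinite VC dimension | $\infty$ |

We also prove a sharp bound in terms of $d$ at every sample size (Theorem 2). A consequence with no exceptional set is the minimax rate for regression over functions whose level sets lie in $\mathcal H$ (Theorem 3). The general empirical process bounds for such classes [GK06, Bar16] carry logarithmic factors.

**Relation to earlier techniques.** The exponent $2/3$ can be anticipated from [BZ21]. Abstention at discount $p$ costs $\tilde O(d/(np))$, while shifting the prior by $p$ should cost about $p^2$ on average. The same exponent occurs in swap multicalibration [LSS25]. Our contribution is the exact characterization for each class.

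From [HWX26] we take the idea of summing region-restricted Bernstein bounds over geometric noise levels. Beating the class by exploiting disagreements between good concepts appears in [BZ21, HLZ24, Han25]. Identity (2) below is the uncrossing step of monotone comparative statics [Top78]. The staircase dimension resembles order-based ranks in model theory, such as op-dimension [GH15].

### 1.2 Paper outline

Section 2 fixes notation and Section 3 explains the ideas. Section 4 gives the learner and the main theorems, and Section 5 lists open questions. The appendices contain the supporting lemmas, the lower bounds and the concentration inequalities.

## 2 Preliminaries

We identify a classifier with its positive set and make the usual measurability assumptions. Logarithms are natural, $|E|$ is Lebesgue measure, and $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants. In upper bounds, $1\le d=\mathrm{VC}(\mathcal H)<\infty$ and $s=\mathrm{St}(\mathcal H)$. We fix $K_0$ such that $\mathcal H$ has no staircase of length $K_0$ and width $s+1$.

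The error of a set $A$ under $\mathcal D_t$ is
$$R_t(A)=c_0t+\nu(A)-t\mu(A),\tag{1}$$
with $c_0=1$, $\nu=P_0$ and $\mu=P_0+P_1$. Put $L(t)=\inf_{\mathcal H}R_t$, so that $\mathcal E_t=R_t-L(t)$. Besides (1), our upper bounds use only these facts:

- Risks lie in $[0,1]$, $\mu(\mathcal X)\le2$, and the marginal of $X$ is at most $\mu$.
- Up to a term independent of $A$, $R_t(A)$ equals $\mathbb E[\xi 1_A(X)]$ for an observed variable $\xi\in[-1,1]$. Here $\xi=1-2Y$.

Let $\hat R(A)=\frac1n\sum_i\xi_i1_A(X_i)$. For a family $V$ of sets and a region $W$, define
$$\operatorname{diam}(V;W)=\sup_{A,A'\in V}\mu((A\triangle A')\cap W),\qquad \operatorname{osc}(V;W)=\sup_{A,A'\in V}\big|(\hat{\mathbb E}-\mathbb E)[\xi(1_A-1_{A'})1_W]\big|,$$
where $\hat{\mathbb E}$ is the sample mean. We omit $W$ when $W=\mathcal X$.

**Decision lists.** For a class $\mathcal C$, let $\Lambda_0(\mathcal C)=\mathcal C$ and
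$$\Lambda_{m+1}(\mathcal C)=\{A\cup h,\ A\cap h:\ A\in\Lambda_m(\mathcal C),\ h\in\mathcal C\}.$$
These classes increase with $m$, since the last operation can be repeated. If $\mathrm{VC}(\mathcal C)\le v$ with $v\ge1$, then $\mathrm{VC}(\Lambda_m(\mathcal C))\le9(m+1)^2v$. Indeed, if $yv\ge v$ points are shattered, Sauer's lemma gives $y\le(m+1)\log_2(2ey)\le3(m+1)\sqrt y$.

We say that $\mathcal C$ *shatters $q$ regions of mass $\lambda$* if there are sets $G_1,\dots,G_q$ with $\mu(G_i)\ge\lambda$ such that, for each $I\subseteq[q]$, some member of $\mathcal C$ contains $G_i$ for $i\in I$ and is disjoint from $G_i$ for $i\notin I$.

## 3 Technical Overview

This section is informal.

### 3.1 Where the noise regions come from

ERM gains nothing from a generic prior. Take $\mathcal H=\{\{a\},\{b\}\}$, let $P_0$ be uniform on $\{a,b\}$, and let $P_1(a)=1/2\pm2\epsilon$. At every $t\ge1/2$ the two concepts differ in risk by more than $\epsilon$, and finding the better one takes $\Omega(\epsilon^{-2})$ examples. Yet away from $t=1/2$, their union or their intersection is far better than both.

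The general principle follows directly from (1). For $t<t'$ and any sets $A,A'$,
$$R_t(A\cap A')+R_{t'}(A\cup A')=R_t(A)+R_{t'}(A')-(t'-t)\,\mu(A\setminus A').\tag{2}$$
So either a union or an intersection beats the class, or good concepts at different priors are nearly nested.

In the nested case, the $\epsilon$-optimal concepts at $t$ lie between those at $t-\gamma$ and $t+\gamma$, up to mass $\epsilon/\gamma$. The masses of these bands telescope. Outside a $\beta$ fraction of priors, the band therefore has mass $O(\gamma/\beta)$. It plays the role of a noisy region under Tsybakov noise with $\alpha=1/2$.

Balancing the two masses gives diameter $r\approx\sqrt{\epsilon/\beta}$ and sample size $dr/\epsilon^2$. Using bands at all scales $2^j\gamma$ avoids a logarithmic loss.

Finally, if many distant bands each contain $s+1$ shattered regions, nestedness assembles them into a staircase. Almost every band therefore has effective dimension at most $s$. When $s=0$, only boundedly many bands matter at all.

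### 3.2 Designing the learner

To use a gain from unions and intersections, the learner must estimate risks in a larger class, where the same difficulty recurs. We allow lists of every length and double the penalty at each step. The available slack then grows exponentially, while the dimension grows polynomially.

Lists over all of $\mathcal H$ may have wide staircases even when $\mathcal H$ does not. To obtain $s$ in place of $d$, we build short lists only from concepts that are themselves nearly optimal.

## 4 Optimal Learning at Generic Priors

Set
$$p_m=2^{m-1}\epsilon,\qquad u_m=8p_m,\qquad \eta=\epsilon^{3/5},\qquad \bar m=\lceil4\log_2d\rceil.$$

> **Algorithm 1: Penalized Lists of Unions and interSections (PLUS).**
>
> 1. *Plain version:* set $\hat{\mathcal C}_m=\mathcal H$ for all $m\ge0$.
>
>    *Pruned version:* set $\hat{\mathcal C}_m=\{h\in\mathcal H:\hat R(h)-\min_{\mathcal H}\hat R\le2\cdot8^{m+1}\eta\}$ for $m\le\bar m$, and $\hat{\mathcal C}_m=\mathcal H$ for $m>\bar m$.
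> 2. Minimize $\hat R(A)+p_m$ over $m\ge0$ and $A\in\Lambda_m(\hat{\mathcal C}_m)$. Output the minimizing set $\hat A$.

The minimum exists because $\hat R$ takes finitely many values. The learner does not use $t$, whereas our lower bounds hold even for learners that are told $t$.

**Theorem 1.** *Suppose $\mathcal H$ has at least three concepts, $0<\delta\le1/16$ and $0<\beta\le1/64$. As $\epsilon\to0$:*

1. *If $\mathcal H$ is finite, then $\mathcal M_{\mathcal H}=\Theta(1/\epsilon)$.*
2. *If $\mathcal H$ is infinite and has finite Littlestone dimension, then $\mathcal M_{\mathcal H}=\Theta(\log(1/\epsilon)/\epsilon)$.*
3. *If $\mathcal H$ has finite VC dimension and infinite Littlestone dimension, then for all $\epsilon\le\epsilon_0(\mathcal H,\delta,\beta)$,*
$$\mathcal M_{\mathcal H}(\epsilon,\delta,\beta)\asymp\frac{\mathrm{St}(\mathcal H)+\log(1/\delta)}{\beta^{1/2}\epsilon^{3/2}}.$$
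4. *If $\mathcal H$ has infinite VC dimension, then $\mathcal M_{\mathcal H}=\infty$.*

*The constants in parts 1 and 2 may depend on $\mathcal H,\delta,\beta$. Those in part 3 are universal.*

**Theorem 2.** *There is a universal $C$ such that the following holds for all $\epsilon,\delta\in(0,1)$, all $n$ and all $P_0,P_1$, with $D=d+\log(1/\delta)$. The exceptional priors of plain PLUS are covered by at most $CD/(n\epsilon^2)$ intervals, each of length at most $CD/(n\epsilon)$. Moreover, for $\epsilon\le1/128$, $\delta\le1/16$ and $\beta\le1/64$,*
$$\sup_{\mathrm{VC}(\mathcal H)=d}\mathcal M_{\mathcal H}(\epsilon,\delta,\beta)\asymp\frac{D}{\epsilon^{3/2}\max(\beta,\epsilon)^{1/2}}.$$

**Remark 1.** When $n>CD/\epsilon^2$ there are no intervals, which recovers the classical agnostic bound. Suppose instead that $t$ is random, with $\mathbb P(t\in I)\le a|I|^{\alpha/(1-\alpha)}$ for all intervals $I$ and some $\alpha\le1/2$. Then $t$ is exceptional with probability $\lesssim a(D/(n\epsilon^{2-\alpha}))^{1/(1-\alpha)}$. This is the sample size of [HWX26], under an assumption on the prior alone.

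For regression, let $P$ be a distribution on $\mathcal X\times[0,1]$. Call $f:\mathcal X\to[0,1]$ *$\mathcal H$-major* if each level set $\{f>y\}$, $0<y<1$, agrees almost surely with a member of $\mathcal H$. Define
$$\mathcal R_n(\mathcal H)=\inf_{\hat f}\sup_P\Big[\mathbb E(Y-\hat f(X))^2-\inf_{f\ \mathcal H\text{-major}}\mathbb E(Y-f(X))^2\Big].$$

**Theorem 3.** *Every VC class satisfies $\mathcal R_n(\mathcal H)\lesssim(d/n)^{2/3}$ for all $n$. If $s\ge1$, then $\mathcal R_n(\mathcal H)\asymp(s/n)^{2/3}$ for all large $n$. If $s=0$, then $\mathcal R_n(\mathcal H)\le C_{\mathcal H}\log^4(n)/n$ for $n\ge2$.*

**Reference classes.** We cut $[0,1]$ into intervals called *blocks*. On each block, we compare $\hat{\mathcal C}_m$ with deterministic classes $\mathcal C_m$. The plain version has one block and $\mathcal C_m=\mathcal H$.

We study the pruned version only as $\epsilon\to0$, with $\mathcal H$ fixed and $n\epsilon^{3/2}$ bounded away from $0$ and $\infty$. All $o(1)$ terms are uniform in the distributions and in $t$.

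**Lemma 1.** *For the pruned version there are at most $1+\epsilon^{-2/5}$ blocks, each with classes $\mathcal C_0\subseteq\mathcal C_1\subseteq\cdots$, such that $\mathcal C_m=\mathcal H$ for $m>\bar m$ and $\inf_{\mathcal C_0}R_t=L(t)$ on the block. Outside certain irregular blocks of total length $o(1)$, every $t$ satisfies:*

- *$\mathcal E_t(h)\le8^{\bar m+1}\eta$ for all $h\in\mathcal C_{\bar m}$;*
- *with probability $1-o(1)$, $\mathcal C_m\subseteq\hat{\mathcal C}_m\subseteq\mathcal C_{m+1}$ for all $m$.*

**Good events.** Using the classes of the block that contains $t$, define
$$L_m(t)=\inf_{\Lambda_m(\mathcal C_m)}R_t,\qquad V_m(t)=\{A\in\Lambda_m(\mathcal C_{m+1}):R_t(A)\le L_{m+1}(t)+u_m\},$$
$$T_m=\{t:\ L(t)\le L_i(t)+2p_i\text{ for all }i>m\}.$$
Thus $T_m$ consists of the priors at which no longer list gains much over $\mathcal H$. These sets increase with $m$ and eventually equal $[0,1]$. Let $\Omega_m(t)$ be the event that $t\notin T_m$ or $\operatorname{osc}(V_m(t))\le u_m/16$.

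**Lemma 2.** *Fix $t$ and $j\ge0$. Suppose that for all $m\ge j$, the event $\Omega_m(t)$ holds and $\mathcal C_m\subseteq\hat{\mathcal C}_m\subseteq\mathcal C_{m+1}$. Then $\mathcal E_t(\hat A)\le2^j\epsilon$.*

*Proof.* We omit $t$ from the risks. Let $i\ge j$ be least with $t\in T_i$. If $i=j$, choose $A^*\in\mathcal C_0$ with $R(A^*)\le L+p_j/2$. If $i>j$, then $t\in T_i\setminus T_{i-1}$, so we can choose $A^*\in\Lambda_i(\mathcal C_i)$ with $R(A^*)\le L-2p_i$. In both cases $A^*\in\Lambda_i(\hat{\mathcal C}_i)$, and
$$R(A^*)\le L+p_i/2,\qquad R(A^*)+3p_i/2\le L+2p_j.\tag{3}$$

Let $k$ be the level selected by the algorithm, and put $g=R(\hat A)-R(A^*)$. Let $m\ge\max(i,k)$ be least with $g\le p_{m+1}$. Since $t\in T_i$, we have $L\le L_{m+1}+2p_{m+1}$. Hence $A^*$ and $\hat A$ both have risk at most $L_{m+1}+4p_{m+1}$, and both belong to $V_m(t)$.

The choice of $\hat A$ and the event $\Omega_m(t)$ give
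$$g\le p_i-p_k+p_m/2.$$
If $m>\max(i,k)$, this yields $g<p_m$, contradicting the minimality of $m$. So $m=\max(i,k)$ and $g\le3p_i/2$. The second inequality in (3) completes the proof. ∎

**Lemma 3.** *Fix $m\ge0$ and $z\ge1$, and write $u=u_m$. In each case below there is a set $E_m$ such that $\mathbb P(\Omega_m(t))\ge1-e^{-z}$ for all $t\notin E_m$.*

*(a) For the plain version, let $D=(m+1)^2d+z$. Then $E_m$ is covered by $\lesssim D/(nu^2)$ intervals of length $\lesssim D/(nu)$. The same holds for the pruned version when $m\ge\bar m$.*

*(b) For the pruned version with $s\ge1$ and $m<\bar m$, let $D=(m+1)^2s+z$. Then $|E_m|\lesssim D^2/(n^2u^3)+o(1)$.*

*(c) For the plain version with $s=0$ and $\epsilon\le1/2$, let $D=(m+1)^2d\log(1/\epsilon)+z$. Then $|E_m|\lesssim K_0^2D/(nu)$. If $\mathcal H$ has $N<\infty$ members, $d\log(1/\epsilon)$ may be replaced by $\log N$.*

Lemmas 1 and 3 are proved in Appendix A, and all lower bounds in Appendix B. We now deduce the upper bounds.

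*Proof of the upper bounds in Theorems 1 and 2.* Apply Lemma 3 with $z_m=\log(1/\delta)+m+1$, so that $\sum_me^{-z_m}\le0.6\delta$. Then apply Lemma 2 with $j=0$.

For the plain version, all exceptional priors lie in $\bigcup_mE_m$. Put $D=d+\log(1/\delta)$. By part (a), level $m$ contributes $\lesssim(m+1)^24^{-m}D/(n\epsilon^2)$ intervals of length $\lesssim D/(n\epsilon)$. Summing gives the covering in Theorem 2. Its total length is $\lesssim D^2/(n^2\epsilon^3)$, and it is empty when $n>CD/\epsilon^2$. The sample complexity bound follows.

If $s=0$, part (c) gives total measure $\lesssim K_0^2(d\log(1/\epsilon)+\log(1/\delta))/(n\epsilon)$, with the stated improvement for finite classes. This proves the upper bounds in parts 1 and 2 of Theorem 1.

For part 3, run the pruned version with $n=\lceil C'(s+\log(1/\delta))/(\beta^{1/2}\epsilon^{3/2})\rceil$. Since $d\le2^{m/4}$ for $m\ge\bar m$, parts (a) and (b) give
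$$|E_m|\lesssim4^{-m}\frac{(s+\log(1/\delta))^2}{n^2\epsilon^3}+o(1)\,1_{m<\bar m}.\tag{4}$$
For a large universal $C'$, these sets and the irregular blocks have total measure at most $\beta/2+o(1)$. Elsewhere the failure probability is at most $0.6\delta+o(1)$. ∎

*Proof of the upper bounds in Theorem 3.* Consider the cost-sensitive risks
$$R_t(A)=\mathbb E[tY1_{A^c}(X)+(1-t)(1-Y)1_A(X)].$$
They satisfy the conditions of Section 2 with $\mu=P_X$ and $\xi=1-Y-t$. Run PLUS for each $t$ on the same sample, obtaining $\hat A_t$. Take $z_m=2(m+1)$ in the analysis.

Use $\epsilon=(d/n)^{2/3}$ in the plain version, or $\epsilon=(s/n)^{2/3}$ in the pruned version. Lemmas 2 and 3 give, as in (4),
$$\int_0^1\mathbb P(\mathcal E_t(\hat A_t)>2^j\epsilon)\,dt\lesssim4^{-j}\qquad(j\ge0).$$
In the pruned version this holds for large $n$, because the $o(1)$ terms affect only $j\le\bar m$. Summing over $j$ yields $\int\mathbb E[\mathcal E_t(\hat A_t)_+]\,dt\lesssim\epsilon$.

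If $s=0$, use the plain version with $\epsilon=1/n$. Part (c) bounds the displayed integral by $O_{\mathcal H}((j+1)^22^{-j}\log n)$. Summing over $j\le\log_2n$ gives integrated excess risk $O_{\mathcal H}(\log^4(n)/n)$.

Now set $\hat f(x)=|\{t:x\in\hat A_t\}|$. The functional $\Phi(f)=\mathbb E[Y(1-f)^2+(1-Y)f^2]$ differs from the squared loss by a constant. For every $x$,
$$\int t\,1_{x\notin\hat A_t}\,dt\ge\frac{(1-\hat f(x))^2}2,\qquad\int(1-t)1_{x\in\hat A_t}\,dt\ge\frac{\hat f(x)^2}2.$$
Hence $\Phi(\hat f)\le2\int R_t(\hat A_t)\,dt$. Every $\mathcal H$-major $f$ satisfies $\Phi(f)=2\int R_t(\{f>1-t\})\,dt\ge2\int L(t)\,dt$. Subtracting proves the claims. ∎

## 5 Conclusion and Future Works

At generic priors, agnostic learning has exactly four rates, and the staircase dimension determines the leading factor of the rate $\epsilon^{-3/2}$. Several questions remain.

Our threshold $\epsilon_0$ depends on the class, and we do not determine the class-dependent factors when $s=0$. A characterization valid at every $\epsilon$ would presumably involve the maximal staircase length at each width. We also do not know whether the optimal rate can be reached with polynomially many calls to an ERM oracle for $\mathcal H$, as [HWX26] ask in their setting. Finally, it would be interesting to find the corresponding dimension for multiclass learning.

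## Appendix A. Proofs of the lemmas in Section 4

*Proof of Lemma 1.* Extend $R_t$ and $L$ to all real $t$ by (1). Then $L$ is concave, and its slopes lie in an interval of length $2$.

Use blocks of length $\ell=\epsilon^{2/5}$, letting the last one extend beyond $1$. For a block $I$, let $3I$ be the concentric interval of length $3\ell$, and let $L^\sharp\ge L$ be a supporting line at its center. Call $I$ regular if $L^\sharp\le L+\eta$ on $3I$.

If $I$ is irregular, the slope of $L$ drops by more than $2\eta/(3\ell)$ in the interior of $3I$. These interiors overlap at most three times. So the irregular blocks have total length at most $9\ell^2/\eta=9\epsilon^{1/5}$. On them, set $\mathcal C_m=\mathcal H$ for all $m$.

Let $I$ be regular and $h\in\mathcal H$. On $3I$, the affine function $R_t(h)-L^\sharp(t)+\eta$ lies between $\mathcal E_t(h)$ and $\mathcal E_t(h)+\eta$. It is nonnegative on $3I$, so it varies by a factor of at most $2$ on $I$. Therefore
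$$\sup_{t'\in I}\mathcal E_{t'}(h)\le2\mathcal E_t(h)+2\eta\qquad(t\in I).\tag{5}$$

For $m\le\bar m$, define $\mathcal C_m=\{h\in\mathcal H:\sup_{t'\in I}\mathcal E_{t'}(h)\le8^{m+1}\eta\}$. By (5), $\mathcal C_0$ contains every $\eta$-minimizer at every $t\in I$.

Lemma 9 gives $\mathbb E\operatorname{osc}(\mathcal H)=O(\epsilon^{3/4})=o(\eta)$. So with probability $1-o(1)$, empirical and true excess risks differ by at most $\eta$ throughout $\mathcal H$. On that event $\mathcal C_m\subseteq\hat{\mathcal C}_m$. Also, each $h\in\hat{\mathcal C}_m$ with $m\le\bar m$ has $\mathcal E_t(h)\le3\cdot8^{m+1}\eta$, and (5) places it in $\mathcal C_{m+1}$. ∎

From now on, fix $m$ and write $u=u_m$. For each $t\in T_m$, choose $B_t\in\mathcal C_0$ with $R_t(B_t)\le L(t)+p_m$. The definition of $T_m$ gives $B_t\in V_m(t)$.

**Lemma 4 (Nesting).** *Let $t<t'$ lie in the same block. Let $A\in V_m(t)$ and $A'\in V_m(t')$, with at least one of them in $\mathcal C_0$. Then $\mu(A\setminus A')\le2u/(t'-t)$.*

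*Consequently, let $t_-,t,t_+\in T_m$ lie in one block, with $t_-+\gamma\le t\le t_+-\gamma$. Then $Z=B_{t_+}\setminus B_{t_-}$ satisfies $\operatorname{diam}(V_m(t);Z^c)\le8u/\gamma$. This remains true with $\emptyset$ in place of $B_{t_-}$ or $\mathcal X$ in place of $B_{t_+}$.*

*Proof.* Both $A\cap A'$ and $A\cup A'$ lie in $\Lambda_{m+1}(\mathcal C_{m+1})$. So the left side of (2) is at least $L_{m+1}(t)+L_{m+1}(t')$, which gives the first claim. For $A,A'\in V_m(t)$,
$$(A\setminus A')\setminus Z\subseteq(A\setminus B_{t_+})\cup(B_{t_-}\setminus A').$$
The right side has mass at most $4u/\gamma$. Exchange $A$ and $A'$ and add. ∎

Call $t$ *$(\gamma,w)$-isolated* if some region $Z$ has $\mu(Z)\le w$ and $\operatorname{diam}(V_m(t);Z^c)\le8u/\gamma$. Let $b+1$ be the number of blocks.

**Lemma 5 (Isolation).** *If $w\ge8u/\gamma$, the points of $T_m$ that are not $(\gamma,w)$-isolated are covered by at most $5/w+3b$ intervals of length $2\gamma$.*

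*Proof.* Take such points $t_1<\dots<t_N$ with gaps at least $\gamma$. Write $B_i=B_{t_i}$, $B_0=\emptyset$, $B_{N+1}=\mathcal X$, and $a_i=\mu(B_{i+1})-\mu(B_{i-1})$. By telescoping, $\sum_ia_i\le4$.

For $t<t'$ in $T_m$, add the inequalities $R_t(B_t)\le R_t(B_{t'})+u$ and $R_{t'}(B_{t'})\le R_{t'}(B_t)+u$. This gives $\mu(B_t)-\mu(B_{t'})\le2u/(t'-t)$. Hence $a_i\ge-u/\gamma$ for every $i$.

For all but at most $2b$ indices $i$, the existing neighbors of $t_i$ lie in its block. For such $i$, non-isolation and Lemma 4 give
$$w<\mu(B_{i+1}\setminus B_{i-1})=a_i+\mu(B_{i-1}\setminus B_{i+1})\le a_i+u/\gamma.$$
Summing, $(N-2b)w-Nw/8\le4$, so $N\le5/w+3b$. A maximal $\gamma$-separated set provides the centers of the intervals. ∎

**Lemma 6 (Building a staircase).** *Let $\mathcal A_1,\dots,\mathcal A_K\subseteq\mathcal H$ each consist of $2^q$ sets that shatter $q$ regions of mass $\lambda$. Suppose $\mu(A\setminus A')\le\kappa$ whenever $A$ belongs to an earlier family than $A'$. If $0<K2^q\kappa\le\lambda$, then $\mathcal H$ has a staircase of length $K$ and width $q$.*

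*Proof.* Let $G$ be one of the regions shattered by $\mathcal A_k$. It is contained in some member of $\mathcal A_k$, so each set of a later family misses at most $\kappa$ of its mass. It is disjoint from another member, so each set of an earlier family covers at most $\kappa$ of its mass.

Since $(K-1)2^q\kappa<\lambda$, some point of $G$ lies in all later sets and in no earlier set. Choose one such point in each region of $\mathcal A_k$ to form row $k$. The members of $\mathcal A_k$ are then the concepts required for that row. ∎

*Proof of Lemma 3(a).* For $m\ge\bar m$, the objects $V_m$ and $T_m$ are the same in both versions. So it suffices to treat the plain version, where $b=0$. We keep $b$ in the formulas for use in part (b). Since $\operatorname{osc}\le2$, we may assume $u<32$.

For a small universal $c>0$, put
$$r=cnu^2/D,\qquad\gamma=8u/r,$$
and let $J\ge0$ be least with $2^{10J}r\ge2$.

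If $r<2$ and $u>r^2$, take $E_m=[0,1]$. This set is covered by at most $6/r$ intervals of length $2\gamma>16r$, as required. In all other cases $(J+1)^2u/r\lesssim1$, which we now assume.

Let $E_m$ consist of the $t\in T_m$ that fail to be $(2^j\gamma,2^{10j}r)$-isolated for some $0\le j<J$. By Lemma 5, it is covered by at most
$$\sum_{j<J}2^j\big(5\cdot2^{-10j}/r+3b\big)\le6/r+3b2^J\tag{6}$$
intervals of length $2\gamma$.

Fix $t\in T_m\setminus E_m$ and write $V=V_m(t)$. Let $Z_0,\dots,Z_{J-1}$ be the isolating regions, and let $Z_J=\mathcal X$. The layers $W_j=Z_j\setminus\bigcup_{i<j}Z_i$ partition $\mathcal X$. With $\rho_j=2^{1-j}r$, they satisfy
$$\operatorname{diam}(V;W_j)\le\rho_j,\qquad\mu(W_j)\le2^{11j}\rho_j.\tag{7}$$
In particular $\operatorname{diam}(V)\le4r$. Apply Lemma 9 on each layer, with $v=9(m+1)^2d$:
$$\mathbb E\operatorname{osc}(V)\lesssim\sum_{j\le J}\Big(\sqrt{\frac{2^{-j}rv(j+1)}n}+\frac{v(j+1)}n\Big)\lesssim\sqrt{\frac{rv}n}+\frac{(J+1)^2v}n.\tag{8}$$
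By the tail bound in Lemma 9, with probability at least $1-e^{-z}$,
$$\operatorname{osc}(V)\lesssim\sqrt{\frac{rD}n}+\frac{(J+1)^2D}n=\sqrt c\,u+c\frac{(J+1)^2u^2}r\lesssim\sqrt c\,u.$$
For small enough $c$, this is at most $u/16$. ∎

*Proof of Lemma 3(b).* Repeat the construction with the new value of $D$. Now $r,\gamma=\Theta(\epsilon^{1/2})$, $2^J=O(\epsilon^{-1/20})$ and $b\le\epsilon^{-2/5}$. Also $(J+1)^2u/r\to0$, so no case distinction is needed. By (6), the non-isolated priors have measure
$$\lesssim D^2/(n^2u^3)+O(\epsilon^{1/20}).$$

Call $t\in T_m$ *rich* if its block is regular and $\mathcal C_{\bar m}$ shatters $s+1$ regions of mass $\lambda=\epsilon^{11/20}$. At a rich prior,
$$L(t)\le L_{\bar m+1}(t)+2p_{\bar m+1}\le\inf_{\Lambda_1(\mathcal H)}R_t+O(\epsilon).$$
By Lemma 1, every member of $\mathcal C_{\bar m}$ is therefore within $O(\eta)$ of $\inf_{\Lambda_1(\mathcal H)}R_t$.

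Take rich priors $t<t'$ at distance at least $\epsilon^{1/40}$, and members $A,A'$ of their respective classes $\mathcal C_{\bar m}$. Identity (2) gives
$$\mu(A\setminus A')=O(\eta\,\epsilon^{-1/40})=O(\epsilon^{23/40})=o(\lambda).$$
By Lemma 6, for small $\epsilon$ there cannot be $K_0$ rich priors with this separation. So the rich priors have measure at most $2K_0\epsilon^{1/40}=o(1)$. Add them and the irregular blocks to $E_m$.

Fix $t\in T_m\setminus E_m$. Then $V=V_m(t)\subseteq\Lambda_m(\mathcal C_{\bar m})$, and (7) holds. Choose $j_0$, depending only on $d$, with $\sum_{j>j_0}\sqrt{2^{-j}d(j+1)}\le1$.

Since $\lambda=o(r)$ and $nr\to\infty$, Lemma 10 applies to every layer $j\le j_0$ once $\epsilon$ is small. Use Lemma 9 on the other layers. In place of (8) we obtain
$$\mathbb E\operatorname{osc}(V)\lesssim(m+1)\sqrt{rs/n}+O(J^2/n)\lesssim\sqrt c\,u+o(u).$$
The tail bound finishes the proof as before. ∎

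*Proof of Lemma 3(c).* Put $\rho=cnu^2/D$ and $\gamma=(8+4K_0)u/\rho$. If $\rho<u$, take $E_m=[0,1]$. Otherwise let $E_m=\{t\in T_m:\operatorname{diam}(V_m(t))>\rho\}$.

Suppose $E_m$ contains $\gamma$-separated points $t_1<\dots<t_{3K_0}$, and write $B_i=B_{t_i}$. Lemma 4 at $t_{3k-1}$ gives
$$\mu(B_{3k}\setminus B_{3k-2})>\rho-8u/\gamma=4K_0u/\gamma.$$
The families $\{B_{3k-2},B_{3k}\}$ then satisfy Lemma 6 with $q=1$ and $\kappa=2u/\gamma$. This contradicts the choice of $K_0$. Hence $|E_m|\le6K_0\gamma\lesssim K_0^2D/(nu)$.

For $t\in T_m\setminus E_m$, apply Lemma 9 with $W=\mathcal X$. Since $\rho\ge u\ge\epsilon$, with probability at least $1-e^{-z}$,
$$\operatorname{osc}(V_m(t))\lesssim\sqrt{\rho D/n}+D/n\le(\sqrt c+c)u.$$
If $\mathcal H$ has $N$ members, use instead Bernstein's inequality and a union bound over at most $(2N)^{2(m+1)}$ pairs of lists. A small $c$ completes the proof. ∎

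## Appendix B. Lower bounds

We use the inequalities of Pinsker, Bretagnolle–Huber and Fano, and the bound $\mathrm{KL}\le\chi^2$; see [Tsy09]. Throughout, $\delta\le1/16$ and $\beta\le1/64$.

On a finite support, put $\theta(x)=P_0(x)/\mu(x)$. By (1), the Bayes label of $x$ is $1$ when $\theta(x)<t$ and $0$ when $\theta(x)>t$. The other label costs an extra $|\theta(x)-t|\mu(x)$.

**Lemma 7.** *Let distributions be indexed by $\sigma\in\{\pm1\}^q$. Suppose that the KL divergence between any two is at most $\kappa$ times the fraction of coordinates where their indices differ. If $n<(q+\log(1/\delta))/(4\kappa)$, there is a law $\varpi$ on $\{\pm1\}^q$, depending only on $q$ and $\delta$, with the following property. For every estimator $\hat\sigma$, with $\varpi$-probability at least $1/14$,*
$$\mathbb P_\sigma(\hat\sigma\text{ errs on more than }q/8\text{ coordinates})>\delta.$$

*Proof.* If $q\ge\log(1/\delta)$, take $\varpi$ uniform. Neighboring indices give $n$-sample divergence at most $1/2$. By Pinsker's inequality, each coordinate is wrong with average probability at least $1/4$. The fraction of wrong coordinates therefore exceeds $1/8$ with average probability at least $1/7$. The claim follows from $1/7-\delta\ge1/14$.

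Otherwise, take $\varpi$ uniform on the two constant vectors, and test between them by the majority of $\hat\sigma$. By Bretagnolle–Huber, the two error probabilities sum to at least $e^{-n\kappa}/2>\sqrt\delta/2\ge2\delta$. So one of them exceeds $\delta$. ∎

**Lemma 8.** *Suppose $\mathcal H$ has a staircase of length $K+2$ and width $q$, where $1\le K\le\sqrt{\beta/(2\epsilon)}$. Then $\mathcal M_{\mathcal H}(\epsilon,\delta,\beta)\gtrsim K(q+\log(1/\delta))/(\beta\epsilon)$.*

*Proof.* Take $x_+$ from the first row and $x_-$ from the last. Write the middle rows as $(x_{k,i})_{i\le q}$ for $k\in[K]$. Set
$$\gamma=8\beta/K,\qquad w=8\epsilon/\gamma,\qquad t_k=\tfrac14+4\gamma(k-\tfrac12),\qquad\theta_{k,i}=t_k+2\gamma\sigma_{k,i},$$
where $\sigma_{k,i}\in\{\pm1\}$. Then $\theta_{k,i}\in[1/4,3/4]$ and $Kw\le1/2$. Define
$$P_0(x_{k,i})=\theta_{k,i}w/q,\qquad P_1(x_{k,i})=(1-\theta_{k,i})w/q.$$
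Put the remaining mass of $P_0$ on $x_-$ and that of $P_1$ on $x_+$. Each remainder is at least $1/2$.

Let $|t-t_k|\le\gamma$. The Bayes classifier equals $1$ before row $k$ and $0$ after it. On row $k$ it equals $1$ exactly where $\sigma_{k,i}=-1$. So $\mathcal H$ realizes it on the support. Each mistake on row $k$ costs at least $\gamma w/q$, so more than $q/8$ mistakes give excess risk greater than $\epsilon$.

Changing $a$ signs in row $k$ changes each of $P_0,P_1$ by a $\chi^2$ divergence of at most
$$a\,\frac{(4\gamma w/q)^2}{w/(4q)}+2(4\gamma wa/q)^2\le80\gamma^2w\,\frac aq.$$
The same bound holds for the KL divergence between the resulting $\mathcal D_t$.

Suppose $n<(q+\log(1/\delta))/(320\gamma^2w)$. Draw the rows of $\sigma$ independently from $\varpi$, and apply Lemma 7 to row $k$ conditionally on the others. Each such $t$ is exceptional with probability at least $1/14$. By Fubini's theorem, some $\sigma$ has an exceptional set of measure at least $2\gamma K/14>\beta$. Since $\gamma^2w=64\beta\epsilon/K$, the lemma follows. ∎

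**Theorem 1, parts 3 and 4, and Theorem 2.** For part 3, use Lemma 8 with $q=s$ and $K=\lfloor\sqrt{\beta/(2\epsilon)}\rfloor$. For part 4, shattered sets provide staircases of every length and width. For Theorem 2, use a product of $d$ threshold classes and replace $\beta$ by $\max(\beta,2\epsilon)$, which can only decrease $\mathcal M_{\mathcal H}$.

**Theorem 1, part 1.** Among three distinct concepts, some two agree at a point $x'$ and differ at a point $x$. By symmetry between the labels, assume that both equal $0$ at $x'$.

Consider two instances, with $(P_0(x),P_1(x))$ equal to $(4\epsilon,0)$ or $(0,4\epsilon)$, and all other mass on $x'$. For $t\in[0.3,0.4]$ and small $\epsilon$, the class realizes both Bayes classifiers. They differ at $x$, and a mistake there costs more than $\epsilon$.

For $n\le1/(8\epsilon)$, the two sample laws have total variation distance at most $1/2$. So each such $t$ is exceptional for one of the instances. One instance then has an exceptional set of measure at least $1/20>\beta$.

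**Theorem 1, part 2.** We use the following result [BB05]. For every $N$, every sufficiently large set system has a trace on some $N$ points that contains all singletons, all complements of singletons, or a maximal chain. Finite Littlestone dimension excludes long chains. By symmetry between the labels, we may thus assume that $\mathcal H$ realizes all singletons on $N=\lceil1/(20\epsilon)\rceil$ points.

Let $P_0$ be uniform on these points. For each point $i$, let $P_1^i(x)=(1+8\cdot1_{x=i})/(N+8)$. For large $N$, we have $\theta(i)\le1/5$, and $\theta(x)\ge1/2$ for $x\ne i$. At $t\in[0.3,0.4]$, any output other than $\{i\}$ on the support has excess risk at least $1/(10N)>\epsilon$.

The pairwise KL divergences are at most $18/N$. If $n\le N\log(N)/72$, Fano's inequality gives average failure probability at least $1/2$. So each such $t$ is exceptional for at least a third of the indices. Some index then has an exceptional set of measure at least $1/30>\beta$.

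**Theorem 3.** Let $n\ge s\ge1$. Take $X$ uniform on a staircase of width $s$ and length $K=\lceil(3n/s)^{1/3}\rceil$. Define $\theta_{k,i}$ as in Lemma 8, with $\gamma=1/(8K)$. Let $Y$ be Bernoulli with mean $f(x_{k,i})=1-\theta_{k,i}$. The staircase property makes $f$ an $\mathcal H$-major function.

Changing one sign gives $n$-sample KL divergence at most $4n/(3K^3s)\le1/2$. Under uniform signs, every estimate of a sign is therefore wrong with probability at least $1/4$. Estimate each sign by rounding $\hat f(x_{k,i})$ to the nearer of its two possible values. A wrong sign forces $|\hat f-f|\ge2\gamma$ at that point. Hence $\mathcal R_n(\mathcal H)\ge\gamma^2\gtrsim(s/n)^{2/3}$. ∎

## Appendix C. Concentration inequalities

**Lemma 9 (Known bounds).** *Suppose $\mathrm{VC}(V)\le v$ with $v\ge1$, $\mu(W)\le w$, and $\operatorname{diam}(V;W)\le\rho\le w$. Then*
$$\mathbb E\operatorname{osc}(V;W)\lesssim\sqrt{\frac{\rho v\log(ew/\rho)}n}+\frac{v\log(ew/\rho)}n.$$
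*Moreover, with probability at least $1-e^{-z}$,*
$$\operatorname{osc}(V;W)\lesssim\mathbb E\operatorname{osc}(V;W)+\sqrt{\rho z/n}+z/n.$$

The first bound is the local maximal inequality of [GK06], in the form of [CCK14, Corollary 5.1]. It is applied to the functions $\xi(1_A-1_{A_0})1_W$ for a fixed $A_0\in V$. These have envelope $1_W$, second moments at most $\min(\rho,\mathbb P(X\in W))$, and VC-type covering numbers by [Hau95]. The second bound is Bousquet's inequality [Bou02]. The same region-restricted form underlies [HWX26].

The next lemma shows that only shattering by regions of substantial mass matters.

**Lemma 10.** *For all $d,m$ and $Q\ge1$ there is $\tau>0$ with the following property. Suppose $\mathrm{VC}(\mathcal C)\le d$, and $\mathcal C$ does not shatter $s+1$ regions of mass $\tau\rho$, where $1\le s\le d$. Suppose also that $V\subseteq\Lambda_m(\mathcal C)$, $\operatorname{diam}(V;W)\le\rho$, $\mu(W)\le Q\rho$ and $n\rho\ge1/\tau$. Then*
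$$\mathbb E\operatorname{osc}(V;W)\lesssim(m+1)\sqrt{\frac{\rho s\log(eQ)}n}.$$

*Proof.* Let $\tau_1\le1/(m+2)$ be chosen below. By [Hau95], $\mathcal C$ has a $\tau_1\rho$-net $\mathcal A\subseteq\mathcal C$ for the distance $\mu((h\triangle h')\cap W)$, of size at most some $N=N(d,Q,\tau_1)$. Take $\tau\le2^{-N}\tau_1$.

The net cuts $W$ into at most $2^N$ cells. Let $G$ be the union of the cells of mass at least $\tau\rho$, so that $\mu(W\setminus G)\le\tau_1\rho$. If $\mathcal A$ shattered $s+1$ points of $G$, it would shatter their cells, contrary to the assumption. So $\mathcal A$ has VC dimension at most $s$ on $G$.

For each $A\in V$, fix a representation as a list and replace each entry by a nearest member of $\mathcal A$. Intersect the result with $G$ and call it $A^\circ$. Then
$$\mu((A\cap W)\triangle A^\circ)\le\rho':=(m+2)\tau_1\rho\le\rho,\qquad 1_{A\cap W}=1_{A^\circ}+1_{(A\cap W)\setminus A^\circ}-1_{A^\circ\setminus A}.$$
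Apply Lemma 9 to the three families on the right.

The first has VC dimension at most $9(m+1)^2s$ and diameter at most $3\rho$. Its square-root term is the claimed bound.

The other two have diameter at most $2\rho'$. Their members are differences of two lists restricted to fixed regions, so their VC dimensions are at most some $v'=v'(d,m)$. Their square-root terms are $\lesssim\sqrt{\rho'v'\log(eQ\rho/\rho')/n}$. This is at most $\sqrt{\rho/n}$ for a small enough $\tau_1=\tau_1(d,m,Q)$.

The remaining terms in Lemma 9 total at most $C(d,m,Q)/n$. Since $n\rho\ge1/\tau$, they are at most $\sqrt{\rho/n}$ once $\tau$ is small enough. ∎
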